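\documentclass[10pt]{article}

\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[top=2.25cm,bottom=2.5cm,left=2.5cm,right=2.5cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\cT}{\mathcal T}
\newcommand{\cH}{\mathcal H}
\newcommand{\bv}{\mathbf v}
\newcommand{\bt}{\mathbf t}
\newcommand{\bw}{\mathbf w}
\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}
\newcommand{\bz}{\mathbf z}
\newcommand{\one}{\mathbf 1}
\newcommand{\bpi}{\boldsymbol\pi}
\newcommand{\blam}{\boldsymbol\lambda}

\title{\LARGE A Short Proof of the Exact Linear Programming Representation\\
of Robust Markov Decision Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Zhong and Ye that one linear program
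(LP) represents the optimal value and all optimal stationary policies of a
polyhedral state-action rectangular robust Markov decision process. All of
their bounds on dimension, encoding length, and construction cost are retained.
We replace policy iteration by a Lipschitz iteration that never selects an
action. It adds twice the current gap of each action to its reward and then
minimizes over all actions. This iteration terminates exactly, one summed
inequality turns it into an LP, and duality supplies the optimal policies.
The proof needs no indicator variables, tie-breaking, lexicographic
optimization, or lower bound on action gaps. It also yields an exact convex
program for arbitrary compact uncertainty sets.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

The optimal value of a discounted Markov decision process (MDP) is the least
solution of finitely many linear inequalities, so it can be found by linear
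programming \citep{Manne1960,Ye2011}. In a robust MDP (RMDP), an adversary
chooses rewards and transition probabilities from given uncertainty sets
\citep{Iyengar2005,NilimElGhaoui2005}. The Bellman operator then contains both
a maximum and a minimum, and its inequalities need not define a convex set.
\citet{GrandClementPetrik2025} asked for a convex formulation nonetheless.

\citet{ZhongYe2026} found one for rational polyhedral state-action rectangular
uncertainty. Their LP simulates a full run of robust policy iteration. At fixed
discount, its dimension and the number of operations needed to write it down
are polynomial and do not depend on the precision of the data.

Much of their proof deals with the discontinuity of a greedy policy as a
function of the action values. To make an LP choose such a policy, they bound
all positive action gaps from below, convert gaps into zero-one indicators,
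break ties, and switch constraints off with a large constant. They then merge
a lexicographic list of objectives by bounding the denominators of all
vertices. This suggests the following question.
\begin{center}
\textbf{Q:} Can the exact LP representation be obtained without ever selecting
an action?
\end{center}

\subsection{Our contributions}
\label{subsec:contributions}

We show that it can, and thereby reprove the representation theorem of
\citet[Section~3]{ZhongYe2026} in full (Theorem~\ref{thm:main}). Their separate
running-time results for particular uncertainty sets are not our subject.
The proof has three parts.

\begin{itemize}
\item \textbf{An iteration without policies.}
We add twice the current gap of each action to its reward and let the adversary
choose the action as well. Once the error is small compared with a true gap,
the doubled estimate exceeds that gap, and the action causes no further error.
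The iteration therefore reaches the optimal value in finitely many steps
(Lemma~\ref{lem:termination}).

\item \textbf{A single objective.}
Each step is Lipschitz, with a constant depending only on the discount.
Under geometrically decreasing weights, a deviation from the iteration loses at
least twice as much as later steps can regain (Lemma~\ref{lem:sharp}).

\item \textbf{Policies from duality.}
The resulting maximum survives when the objective is perturbed by any policy.
Dualizing the perturbed problem makes the policy a linear variable, whose
optimal choices are exactly the optimal policies
(Section~\ref{subsec:proof}).
\end{itemize}

Table~\ref{tab:comparison} compares the two proofs. Beyond the robust Bellman
equations, we use only LP duality and the textbook description of minimal
faces. Rationality of the data plays no part in exactness. It is used at the
end, to bound the feasible region and count bits.

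\begin{table}[t]
\centering
\small
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{lll}
\toprule
& \citet{ZhongYe2026} & This paper\\
\midrule
Action selection & indicators, tie-breaking, switched constraints & none\\
Lower bound on positive gaps & required & none\\
Single objective & lexicographic order and vertex separation & one summed inequality\\
Optimal policies & final indicators & LP duality\\
Determinant estimates & three, all used for exactness & one, used for boundedness\\
Bits per objective coefficient
 & $O(A^2N^2T_\gamma^2[L+\log(ANT_\gamma)])$ & $O(AT_\gamma\log(2AT_\gamma))$\\
\bottomrule
\end{tabular}
\caption{Ingredients of the two proofs. The parameters are defined in
Section~\ref{sec:model}.}
\label{tab:comparison}
\end{table}

\subsection{Related work}
\label{subsec:related}

\paragraph{LP representations of RMDPs.}
The closest work is \citet{ZhongYe2026}. We take from it the plan of unrolling
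a finite iteration inside one LP, the variables for action values and their
maxima, and the use of geometric weights. Dualizing the adversary's problem is
standard in robust optimization, and \citet{SuilenPerez2026a} use it to
evaluate a fixed policy. Our contributions are the iteration, the direct
estimate for the weights, and the recovery of policies from the dual.

\paragraph{Policy iteration and action gaps.}
Our termination proof adapts the action-elimination argument of
\citet{Ye2011}, developed further by \citet{HansenMiltersenZwick2013} and
\citet{Scherrer2016}. Modifying a Bellman operator by a multiple of the action
gap is the idea behind advantage learning \citep{Baird1999,BellemareEtAl2016}.
Those operators subtract a fraction of the gap, keep the maximum over actions,
and converge in the limit. Ours adds more than the gap and takes a minimum.

\paragraph{Weighted objectives and sharp optima.}
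Rapidly decreasing weights are a classical way to impose priorities in an LP
\citep{Sherali1982}, and they are used to approximate the forward pass of a
neural network by a convex program \citep{ZachEstellers2019}. The stability of
a sharp optimum under small changes of the objective is also classical
\citep{MangasarianMeyer1979,BurkeFerris1993}. We prove the quantitative
statements that we need.

\paragraph{Algorithms for RMDPs.}
One could also solve the RMDP first and write the answer as a trivial LP.
Algorithms with polynomial bit complexity
\citep{SuilenPerez2026a,SuilenPerez2026b} do not suffice for this, since
Theorem~\ref{thm:main} requires an operation count independent of the bit
length. Policy iteration combined with the strongly polynomial LP algorithm
announced by \citet{OpenAI2026} would suffice, but all the difficulty then lies
in that algorithm. Our construction uses none of these results and solves no
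optimization problem.

\paragraph{Notation.}
Vectors and matrices are bold, and their coordinates are in plain type with
subscripts. Inequalities between vectors hold coordinate by coordinate. The
all-one vector is $\one$, and $\Delta(\mathcal B)$ is the set of probability
distributions on a finite set $\mathcal B$.

\section{Preliminaries}
\label{sec:model}

\subsection{Polyhedral SA-rectangular RMDPs}

We work in the model of \citet{ZhongYe2026}. There is a set $\mathcal S$ of $S$
states and a rational discount $\gamma\in[0,1)$. State $s$ has a finite
nonempty action set $\mathcal A_s$, and $A=\sum_s|\mathcal A_s|$. Each pair
$(s,a)$ comes with a rational polyhedron
\[
  \mathcal Q_{sa}=\{\mathbf q=(r,\mathbf p,\mathbf u):
  \mathbf D_{sa}\mathbf q\le\mathbf b_{sa},\
  \mathbf E_{sa}\mathbf q=\mathbf f_{sa}\},
\]
given by $m_{sa}$ constraints in $n_{sa}$ variables. Its projection
$\mathcal M_{sa}$ onto the reward $r$ and the transition vector $\mathbf p$ is
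assumed nonempty, bounded, and contained in $\R\times\Delta(\mathcal S)$. No
bound is assumed on $\mathbf u$. The adversary chooses from the sets
$\mathcal M_{sa}$ independently.

\paragraph{Policies and robust values.}
Stationary randomized policies are the points $\bpi$ of
$\Pi=\prod_s\Delta(\mathcal A_s)\subseteq\R^A$. For $\bv\in\R^S$, let
\[
  \cT_{sa}(\bv)=\min_{(r,\mathbf p)\in\mathcal M_{sa}}
     \{r+\gamma\mathbf p^\top\bv\},
  \qquad
  \cT(\bv)_s=\max_{a\in\mathcal A_s}\cT_{sa}(\bv).
\]
By robust dynamic programming \citep{Iyengar2005}, the robust optimal value
$\bv^\star$ is the unique fixed point of $\cT$, and the worst-case value of
$\bpi$ is the unique fixed point of
$\bv\mapsto(\sum_a\pi_{sa}\cT_{sa}(\bv))_s$. Define the optimal action values
and the \emph{gaps} by
\[
  t^\star_{sa}=\cT_{sa}(\bv^\star),\qquad g_{sa}=v^\star_s-t^\star_{sa}\ge0.
\]
Every state has an action of gap zero. The set $\Pi^\star$ of policies with
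worst-case value $\bv^\star$ consists of those supported on such actions.
In other words,
\begin{equation}
  \Pi^\star=\operatorname*{arg\,max}_{\bpi\in\Pi}\ \bpi^\top\bt^\star.
  \label{eq:optimal-policies}
\end{equation}

\paragraph{Input size and complexity.}
Each input coefficient, including $\gamma$, is given by a binary numerator and
denominator. Let $L$ be the total bit length, and put
\[
  N=S+A+\sum_{s,a}(n_{sa}+m_{sa}),\qquad
  T_\gamma=\min\{k\in\mathbb Z_{\ge1}:2\gamma^k<1-\gamma\}.
\]
Bernoulli's inequality gives
$1-T_\gamma(1-\gamma)\le\gamma^{T_\gamma}<1-\gamma$, so
\begin{equation}
  \frac{\gamma}{1-\gamma}\le T_\gamma.
  \label{eq:horizon}
\end{equation}

\subsection{A comparison principle}

Because $\mathbf p$ is a probability vector, every real $\alpha$ satisfies
\begin{equation}
  \bv\le\bv'+\alpha\one
  \quad\Longrightarrow\quad
  \cT_{sa}(\bv)\le\cT_{sa}(\bv')+\gamma\alpha.
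  \label{eq:monotone}
\end{equation}
This property is preserved by maxima, minima, and the addition of constants.
Any map $\cH:\R^S\to\R^S$ whose coordinates have it is a $\gamma$-contraction
in the maximum norm. Its unique fixed point $\bv'$ obeys the standard comparison
\begin{equation}
  \bv\le\cH(\bv)+\alpha\one
  \quad\Longrightarrow\quad
  \bv\le\bv'+\frac{\alpha}{1-\gamma}\one.
  \label{eq:comparison}
\end{equation}
Indeed, $\beta=\max_s(v_s-v'_s)$ satisfies
$\cH(\bv)\le\bv'+\gamma\beta\one$, and hence $\beta\le\gamma\beta+\alpha$.

\section{LP representation for RMDPs}
\label{sec:lp}

We now state the theorem of \citet{ZhongYe2026} and give the new proof.

\begin{theorem}[Exact LP representation]
\label{thm:main}
For every RMDP as in Section~\ref{sec:model}, one can construct a rational LP
with a single linear objective, whose continuous variables include
$\bv\in\R^S$ and $\bpi\in\Pi$, such that the following hold.
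\begin{enumerate}
\item[(i)] The feasible region is nonempty and bounded, and the optimal face
$\mathcal F$ satisfies
\begin{equation}
  \operatorname{proj}_{(\bv,\bpi)}\mathcal F=\{\bv^\star\}\times\Pi^\star.
  \label{eq:projection}
\end{equation}
\item[(ii)] There are $O(ANT_\gamma)$ variables and constraints, and the
encoding length is polynomial in $N,L,T_\gamma$.
\item[(iii)] The number of arithmetic operations and comparisons in the
construction is polynomial in $N,T_\gamma$. Every number it computes has bit
length polynomial in $N,L,T_\gamma$.
\end{enumerate}
\end{theorem}

Section~\ref{subsec:construction} introduces the iteration and builds the LP,
which is~\eqref{eq:lp} together with the bounds~\eqref{eq:box}.
Section~\ref{subsec:proof} identifies its optimal face.

\subsection{LP construction via gap doubling}
\label{subsec:construction}

For a vector $\by\in\R^A$ of estimated gaps, define
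\begin{equation}
  \cH_{\by}(\bv)_s=\min_{a\in\mathcal A_s}\{\cT_{sa}(\bv)+2y_{sa}\}.
  \label{eq:operator}
\end{equation}
The comparison~\eqref{eq:comparison} applies to both $\cT$ and $\cH_{\by}$.
Unlike $\cT$, the new operator contains only minima, so the inequality
$\bv\le\cH_{\by}(\bv)$ is convex jointly in $\bv$ and $\by$.

Start from $\bar\by^0=\mathbf0$. For $k\ge1$, let $\bar\bv^k$ be the fixed
point of $\cH_{\bar\by^{k-1}}$, and set
\begin{equation}
  \bar t^k_{sa}=\cT_{sa}(\bar\bv^k),\qquad
  \bar w^k_s=\max_{a\in\mathcal A_s}\bar t^k_{sa},\qquad
  \bar y^k_{sa}=\bar w^k_s-\bar t^k_{sa}.
  \label{eq:iteration}
\end{equation}
Bars distinguish these iterates from the LP variables below. The iterates are
used only in the analysis.

\begin{lemma}[Finite termination]
\label{lem:termination}
Let $K=(A-S)T_\gamma+2$. Then $\bar\bv^K=\bv^\star$, and consequently
$\bar\bt^K=\bt^\star$ and $\bar\bw^K=\bv^\star$.
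\end{lemma}

\begin{proof}
Write $e_k=\|\bv^\star-\bar\bv^k\|_\infty$ for $k\ge1$.

\medskip\noindent\textbf{Contraction.}
The vector $\bar\by^{k-1}$ is nonnegative and has a zero coordinate at every
state. Hence $\cH_{\bar\by^{k-1}}\le\cT$, and
$\bar\bv^k\le\cT(\bar\bv^k)=\bar\bw^k$. By~\eqref{eq:comparison},
$\bar\bv^k\le\bv^\star$. Now~\eqref{eq:monotone} gives
\begin{equation}
  \bt^\star-\gamma e_k\one\le\bar\bt^k\le\bt^\star,
  \qquad\text{and so}\qquad
  \bar\bw^k\ge\bv^\star-\gamma e_k\one,\qquad
  \bar y^k_{sa}\ge g_{sa}-\gamma e_k.
  \label{eq:estimates}
\end{equation}
Since $\bar\bw^k\ge\bar\bv^k$, we also have
$\cT_{sa}(\bar\bw^k)+2\bar y^k_{sa}\ge\bar t^k_{sa}+\bar y^k_{sa}=\bar w^k_s$
for all $(s,a)$. Thus $\bar\bw^k\le\cH_{\bar\by^k}(\bar\bw^k)$,
and~\eqref{eq:comparison} gives $\bar\bw^k\le\bar\bv^{k+1}\le\bv^\star$.
Therefore $e_{k+1}\le\gamma e_k$.

\medskip\noindent\textbf{Counting gaps.}
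Suppose $k\ge2$ and $e_k>0$. Choose $s$ with $v^\star_s-\bar v^k_s=e_k$, and
then $a$ with $\bar v^k_s=\bar t^k_{sa}+2\bar y^{k-1}_{sa}$. The lower bound on
$\bar\bt^k$ in~\eqref{eq:estimates} yields
\[
  0<(1-\gamma)e_k\le g_{sa}-2\bar y^{k-1}_{sa}.
\]
Denote this gap $g_{sa}$ by $\theta_k$. Substituting first
$\bar y^{k-1}_{sa}\ge0$ and then $\bar y^{k-1}_{sa}\ge\theta_k-\gamma e_{k-1}$,
we obtain
\[
  (1-\gamma)e_k\le\theta_k<2\gamma e_{k-1}.
\]
If $e_K>0$, then all earlier errors are positive, and for
$2\le k\le K-T_\gamma$,
\[
  \theta_{k+T_\gamma}<2\gamma e_{k+T_\gamma-1}
  \le2\gamma^{T_\gamma}e_k<(1-\gamma)e_k\le\theta_k.
\]
So $\theta_2>\theta_{2+T_\gamma}>\dots>\theta_K$ are $A-S+1$ distinct positive
gaps. This is impossible, because at least $S$ of the $A$ gaps are zero.
\end{proof}

\paragraph{Step 1. Relaxing the iteration.}
Take variables $\bv^k,\bw^k\in\R^S$ and $\bt^k\in\R^A$ for $k=1,\dots,K$, and
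let $\bt^0,\bw^0,\bar\bt^0,\bar\bw^0$ be zero. For all $1\le k\le K$ and all
$(s,a)$, impose
\begin{equation}
  t^k_{sa}\le\cT_{sa}(\bv^k),\qquad
  v^k_s\le t^k_{sa}+2\bigl(w^{k-1}_s-t^{k-1}_{sa}\bigr),\qquad
  t^k_{sa}\le w^k_s.
  \label{eq:relaxation}
\end{equation}
The objective pushes each $\bt^k$ up and each $\bw^k$ down:
\begin{equation}
  \Phi=\sum_{k=1}^KW^{2(K-k)}\bigl(W\,\one^\top\bt^k-\one^\top\bw^k\bigr),
  \qquad W=16AT_\gamma.
  \label{eq:objective}
\end{equation}
The iterates satisfy~\eqref{eq:relaxation}. Let $\bar\Phi$ be their objective
value.

\begin{lemma}[Sharp maximum]
\label{lem:sharp}
Every solution of~\eqref{eq:relaxation} satisfies
\[
  \bar\Phi-\Phi\ \ge\ \|\bt^K-\bt^\star\|_1+\tfrac12\|\bw^K-\bv^\star\|_1.
\]
\end{lemma}

\begin{proof}
For $k=0,\dots,K$, put $\mathbf d^{2k-1}=\bt^k-\bar\bt^k$ and
$\mathbf d^{2k}=\bar\bw^k-\bw^k$, and let $\delta_j=\|\mathbf d^j\|_1$. Then
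$\delta_{-1}=\delta_0=0$ and
$\Phi-\bar\Phi=\sum_{j=1}^{2K}W^{2K-j}\,\one^\top\mathbf d^j$. We claim that
\begin{equation}
  \mathbf d^j\le2T_\gamma(\delta_{j-1}+\delta_{j-2})\one,
  \qquad j=1,\dots,2K.
  \label{eq:one-sided}
\end{equation}
For $j=2k$, fix $s$ and choose $a$ with $\bar w^k_s=\bar t^k_{sa}$. The third
constraint in~\eqref{eq:relaxation} gives
$\bar w^k_s-w^k_s\le\bar t^k_{sa}-t^k_{sa}\le\delta_{j-1}$.
For $j=2k-1$, let $\alpha=\delta_{j-1}+\delta_{j-2}$, so that
$w^{k-1}_s-t^{k-1}_{sa}\le\bar y^{k-1}_{sa}+\alpha$. The first two constraints
give $\bv^k\le\cH_{\bar\by^{k-1}}(\bv^k)+2\alpha\one$. Applying
\eqref{eq:comparison}, \eqref{eq:monotone}, and~\eqref{eq:horizon} in turn, we get
\[
  t^k_{sa}\le\cT_{sa}(\bv^k)
  \le\bar t^k_{sa}+\frac{2\gamma\alpha}{1-\gamma}
  \le\bar t^k_{sa}+2T_\gamma\alpha.
\]
This proves~\eqref{eq:one-sided}. Each $\mathbf d^j$ has at most $A$
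coordinates, and $x+|x|=2\max\{x,0\}$ for real $x$. Hence
\[
  \one^\top\mathbf d^j+\delta_j
  \le4AT_\gamma(\delta_{j-1}+\delta_{j-2})
  =\frac W4(\delta_{j-1}+\delta_{j-2}).
\]
Multiply by $W^{2K-j}$ and sum over $j$. With
$R=\sum_{j=1}^{2K}W^{2K-j}\delta_j$, the result is
\[
  \Phi-\bar\Phi+R\le\frac W4\Bigl(\frac1W+\frac1{W^2}\Bigr)R\le\frac R2.
\]
Thus $\bar\Phi-\Phi\ge R/2\ge\delta_{2K-1}+\delta_{2K}/2$, which is the stated
bound by Lemma~\ref{lem:termination}.
\end{proof}

\paragraph{Step 2. Making the constraints linear.}
Only the first constraint in~\eqref{eq:relaxation} is nonlinear. The LP over
$\mathcal Q_{sa}$ that defines $\cT_{sa}(\bv^k)$ has a finite optimum for every
$\bv^k$. By duality, $t^k_{sa}\le\cT_{sa}(\bv^k)$ holds if and only if there are
vectors $\boldsymbol\mu^k_{sa}$ and $\boldsymbol\nu^k_{sa}$ with
\begin{equation}
  \boldsymbol\mu^k_{sa}\ge\mathbf0,\qquad
  \mathbf E_{sa}^\top\boldsymbol\nu^k_{sa}
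   -\mathbf D_{sa}^\top\boldsymbol\mu^k_{sa}=(1,\gamma\bv^k,\mathbf0),\qquad
  t^k_{sa}\le\mathbf f_{sa}^\top\boldsymbol\nu^k_{sa}
   -\mathbf b_{sa}^\top\boldsymbol\mu^k_{sa}.
  \label{eq:local-dual}
\end{equation}
Make this substitution in~\eqref{eq:relaxation}, collect all variables in a
vector $\bx$, and write the resulting system as $\mathbf G\bx\le\mathbf h$.
Define $\mathbf c$ and the coordinate projection $\mathbf P$ by
$\mathbf c^\top\bx=\Phi$ and $\mathbf P\bx=\bt^K$.

\paragraph{Step 3. The complete LP.}
We join this system to its dual, perturbed by a policy:
\begin{equation}
  \begin{aligned}
    \max_{\bx,\blam,\bpi}\quad&\mathbf c^\top\bx-\mathbf h^\top\blam\\
    \text{s.t.}\quad&\mathbf G\bx\le\mathbf h,\qquad
      \mathbf G^\top\blam+\mathbf P^\top\bpi=\mathbf c,\qquad
      \blam\ge\mathbf0,\qquad\bpi\in\Pi.
  \end{aligned}
  \label{eq:lp}
\end{equation}
The value variable of Theorem~\ref{thm:main} is $\bv:=\bw^K$. To make the
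feasible region bounded, we finally add
\begin{equation}
  -B\one\le(\bx,\blam,\bpi)\le B\one.
  \label{eq:box}
\end{equation}
Here $B$ is an integer such that this box meets every nonempty face of the
feasible region of~\eqref{eq:lp}. Cramer's rule provides one
(Appendix~\ref{app:encoding}).

\subsection{Proof of Theorem~\ref{thm:main}}
\label{subsec:proof}

\begin{proof}
We first prove~\eqref{eq:projection} for~\eqref{eq:lp} alone, and then add the box.

\medskip\noindent\textbf{The optimal face.}
Fix $\bpi\in\Pi$. Its coordinates lie in $[0,1]$, so Lemma~\ref{lem:sharp} shows
that whenever $\mathbf G\bx\le\mathbf h$,
\[
  \bpi^\top(\bt^\star-\mathbf P\bx)\le\|\bt^K-\bt^\star\|_1
  \le\bar\Phi-\mathbf c^\top\bx.
\]
Equality holds at the iterates, completed by multipliers
satisfying~\eqref{eq:local-dual}. Together with LP duality, this gives
\[
  \bar\Phi-\bpi^\top\bt^\star
  =\max\{(\mathbf c-\mathbf P^\top\bpi)^\top\bx:\mathbf G\bx\le\mathbf h\}
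  =\min\{\mathbf h^\top\blam:\blam\ge\mathbf0,\
      \mathbf G^\top\blam=\mathbf c-\mathbf P^\top\bpi\},
\]
with both optima attained. No constraint in~\eqref{eq:lp} links $\bx$ to
$(\blam,\bpi)$. By Lemma~\ref{lem:sharp}, the maximum of $\mathbf c^\top\bx$ is
$\bar\Phi$, and every maximizer has $\bw^K=\bv^\star$. For our fixed $\bpi$,
the best objective value in~\eqref{eq:lp} is therefore attained and equals
\[
  \bar\Phi-(\bar\Phi-\bpi^\top\bt^\star)=\bpi^\top\bt^\star.
\]
By~\eqref{eq:optimal-policies}, this is largest exactly when
$\bpi\in\Pi^\star$. Hence the optimal face $\mathcal F_0$ of~\eqref{eq:lp}
projects onto $\{\bv^\star\}\times\Pi^\star$.

\medskip\noindent\textbf{Boundedness.}
Take a deterministic policy in $\Pi^\star$. The points of $\mathcal F_0$ with
this policy form a nonempty face, obtained by making $\pi_{sa}\ge0$ tight for
all unused actions. The box~\eqref{eq:box} meets this face. So the bounded LP
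is feasible, and its optimal face $\mathcal F$ is the intersection of
$\mathcal F_0$ with the box. The projection of $\mathcal F$ is a convex subset
of $\{\bv^\star\}\times\Pi^\star$ that contains $(\bv^\star,\bpi)$ for every
deterministic $\bpi\in\Pi^\star$. These policies are the vertices of
$\Pi^\star$, which proves~(i).

\medskip\noindent\textbf{Size.}
Each $k$ contributes $2S+A+\sum_{s,a}m_{sa}\le2N$ columns and at most
$3A+\sum_{s,a}(2n_{sa}+m_{sa})\le3N$ rows to $\mathbf G$. Since
$K\le2AT_\gamma$, the LP~\eqref{eq:lp}--\eqref{eq:box} has
$O(NK)=O(ANT_\gamma)$ variables and constraints. Up to sign, each of its
entries is $0$, $1$, $2$, an input coefficient, a power $W^j$ with $j<2K$, or
$B$. Appendix~\ref{app:encoding} bounds the length of these numbers and the
cost of computing them, completing (ii) and~(iii).
\end{proof}

\section{Concluding remarks}
\label{sec:conclusion}

The exact LP representation follows from a finitely terminating Lipschitz
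iteration and LP duality. We close with an extension that needs no new
argument and an example that explains the factor two.

\subsection{Nonpolyhedral uncertainty}

\begin{corollary}[Exact convex formulation]
\label{cor:convex}
Let $\gamma\in[0,1)$ be real, and let the sets
$\mathcal M_{sa}\subseteq\R\times\Delta(\mathcal S)$ be nonempty and compact.
Maximizing~\eqref{eq:objective} subject to~\eqref{eq:relaxation} is a convex
program with $O(A^2T_\gamma)$ variables and constraints. Its maximum is
attained, and every maximizer has $\bw^K=\bv^\star$ and $\bt^K=\bt^\star$.
\end{corollary}

\begin{proof}
Each $\cT_{sa}$ is a minimum of affine functions, so the constraints are convex.
The proofs of Lemmas~\ref{lem:termination} and~\ref{lem:sharp} use no property
of $\cT_{sa}$ other than~\eqref{eq:monotone}.
\end{proof}

This covers ellipsoidal and Kullback--Leibler uncertainty, for example. We make
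no claim about the cost of solving the convex program exactly.

\subsection{The factor two}

Lemma~\ref{lem:termination} fails if $2y_{sa}$ is replaced by $y_{sa}$
in~\eqref{eq:operator}. Let $0<\gamma<1$, and consider a state $s$ with two
actions. One stays at $s$ and earns $1$. The other earns $0$ and moves to an
absorbing state with reward $0$. With factor one, the iterates are
$\bar v^1_s=0$ and $\bar v^{k+1}_s=1+\gamma\bar v^k_s$. This is value
iteration, and it never reaches $v^\star_s=1/(1-\gamma)$. The estimated gap
approaches the true gap from below, whereas its double eventually exceeds it.

\subsection*{AI use statement}
The proofs and text of this paper were produced by an AI system. They have not
been independently refereed.

\appendix

\section{The box and encoding bounds for Theorem~\ref{thm:main}}
\label{app:encoding}

\paragraph{Choosing $B$.}
Let $\xi_i/\eta_i$ be the $O(N^2)$ input coefficients, including $\gamma$, with
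$\xi_i\in\mathbb Z$ and $\eta_i\in\mathbb Z_{\ge1}$. Let $n=O(NK)$ be the
dimension of $\bz=(\bx,\blam,\bpi)$, and set
\[
  C=W^{2K}\prod_i(1+|\xi_i|)\,\eta_i,\qquad B=(nC)^n.
\]
Write the constraints of~\eqref{eq:lp} as inequalities and multiply them by
$\prod_i\eta_i$. All coefficients and right-hand sides become integers of
magnitude at most $C$.

Every nonempty face of a polyhedron contains a minimal face, and a minimal face
is the full solution set of some of the defining inequalities taken as equations
\citep[Theorem~8.4]{Schrijver1986}. In these equations, choose a nonsingular
square submatrix of maximum order and set the variables outside its columns to
zero. Cramer's rule then gives a solution whose nonzero coordinates are ratios
of integer determinants of order at most $n$. Each has magnitude at most
$n!\,C^n\le B$. So the box~\eqref{eq:box} meets every nonempty face.

\paragraph{Encoding length and construction time.}
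We find $T_\gamma$ by forming successive powers of $\gamma$. This takes
$O(T_\gamma)$ operations and comparisons on numbers with $O(LT_\gamma)$ bits.
The powers of $W$ and the integers $C$ and $B$ take $O(K+N^2+n)$ further
operations, on integers of magnitude at most $B$. Moreover,
\[
  \log B=O\bigl(n(\log n+K\log W+L)\bigr),
\]
which is polynomial in $N,L,T_\gamma$. The LP is obtained by placing these
numbers, the constants $0,1,2$, and the input coefficients, with signs, in
$O(N^2K^2)$ positions. This proves the remaining assertions of (ii) and~(iii).

\end{document}
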